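# Pseudoconvexity of the probability criterion below the mode for long-only portfolios of generalized gamma convolutions, with application to one-layer recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing the probability that a portfolio reaches a target return is a standard application of pseudoconvex neurodynamic optimization, and its usual justification assumes normal returns. In this paper the return vector is an arbitrary normal vector plus a nonnegative linear combination of independent generalized gamma convolutions, such as lognormal, Pareto or gamma variables. We prove that the shortfall probability is pseudoconvex, relative to all long-only portfolios, at every long-only portfolio whose most likely return exceeds the target. Every such stationary portfolio is therefore globally optimal. No symmetry, log-concavity, moment condition or bound on the dimension is needed, and the mode is the exact threshold for this class. Under a smoothness assumption and with large gains, a one-layer network with one additional neuron approaches the optimal set from every feasible portfolio with success probability above one half, provided that some stationary portfolio has its mode above the target. For independent lognormal assets we also give explicit confidence levels at which long-only Value-at-Risk is convex in every dimension.

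*Keywords:* Recurrent neural networks; Pseudoconvex optimization; Probability criterion; Generalized gamma convolution; Value-at-Risk

## 1. Introduction

Recurrent neural networks have been used for constrained optimization since Tank and Hopfield (1986) and Kennedy and Chua (1988). Hu and Wang (2006) carried their global guarantees from convex to pseudoconvex objectives. Liu, Guo, and Wang (2012) gave a one-layer network for pseudoconvex problems with equality and bound constraints.

The application in the last paper is the probability criterion of Roy (1952): choose weights $x$ to maximize $P(\xi^Tx\ge r)$, where $\xi$ is the return vector and $r$ is a target. For $\xi\sim N(a,\Sigma)$ this reduces to minimizing $(r-a^Tx)/\sqrt{x^T\Sigma x}$, which is pseudoconvex where $r<a^Tx$. Gross returns, however, are nonnegative and often skewed. For lognormal assets the criterion has no closed form, and it is not clear when an equilibrium of a network is an optimal portfolio.

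The question concerns the concavity of lower quantiles of $\xi^Tx$, or equivalently the convexity of Value-at-Risk. This holds at all levels below the median for normal vectors (Kataoka, 1963). It also holds for symmetric log-concave vectors (Lagoa, Li, & Sznaier, 2005; Meyer & Reisner, 1991) and for a class of symmetric convex measures (Bobkov, 2010).

Without symmetry, the closest results known to us concern sufficiently remote tails. They cover regularly varying returns (Daníelsson, Jorgensen, Samorodnitsky, Sarma, & de Vries, 2013), skewed generalized hyperbolic vectors (Zhang & Lisser, 2026) and lognormal prices (Gach & Hochgerner, 2026). For weighted sums of identically distributed gamma variables there are also majorization and extremal theorems (Abbe, Huang, & Telatar, 2013; Bock, Diaconis, Huffer, & Perlman, 1987; Székely & Bakirov, 2003).

This paper shows that the condition $r<a^Tx$ extends to a large class of skewed returns once the mean is read as the **mode**. Suppose that $\xi$ is a normal vector plus a nonnegative combination of independent generalized gamma convolutions, and that portfolios are long-only and not riskless. We prove that

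$$
x\text{ stationary and } r<\operatorname{mode}(\xi^Tx)\quad\Longrightarrow\quad x\text{ globally optimal.}
$$

Only the return distribution of $x$ is tested. Nothing is required of the modes of competing portfolios.

The proof has two main steps. A matrix differential identity first shows that the conditional covariance of independent gamma variables given their sum, multiplied by the density of the sum, is increasing on a suitable interval. A connectedness argument then turns this local fact into a global inequality.

Section 2 collects preliminaries, and Section 3 states the problem and the networks. Section 4 contains the main theorems. Section 5 shows that the restrictions are needed. Section 6 derives explicit confidence levels, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Quantiles, modes and pseudoconvexity

For a real random variable $T$ and $\beta\in(0,1)$, let $q_\beta(T)=\inf\{s:P(T\le s)\ge\beta\}$. A density is *unimodal with mode $M$* if it is nondecreasing on $(-\infty,M)$ and nonincreasing on $(M,\infty)$. We write $M(T)$ for the smallest mode.

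**Lemma 1.** *If $T_k\to T$ in distribution, then $\liminf q_\beta(T_k)\ge q_\beta(T)$. If all these variables have unimodal densities, then $q_\beta(T_k)\to q_\beta(T)$ and $\liminf M(T_k)\ge M(T)$.*

**Proof.** Let $F_k$ and $F$ be the distribution functions. At a continuity point $s<q_\beta(T)$ of $F$, eventually $F_k(s)<\beta$, which gives the first claim. With a unimodal density, $F$ is strictly increasing where $0<F<1$, so the quantiles converge. If $M(T_k)\le s<M(T)$ along a subsequence, then $F$ is concave on $[s,\infty)$. Then $s$ would be a mode of $T$ smaller than $M(T)$. □

**Definition 1.** A function $f$ is *pseudoconvex at $x$ relative to a convex set $C$* if, for every $y\in C$ with $f(y)<f(x)$, there is $c>0$ such that $f(x+\delta(y-x))\le f(x)-c\delta$ for all small $\delta>0$.

For differentiable $f$ this is the condition of Mangasarian (1965) at the point $x$. We call $x\in C$ *stationary* if $f$ is differentiable at $x$ and $\nabla f(x)^T(y-x)\ge0$ for all $y\in C$.

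### 2.2. Generalized gamma convolutions

**Definition 2.** A *generalized gamma convolution* (GGC) is a limit in distribution of finite sums of independent gamma variables with arbitrary positive shapes and scales.

The class is closed under independent sums and positive scaling. It contains every lognormal law (Thorin, 1977). It also contains the Pareto, inverse gamma, generalized inverse Gaussian and positive stable laws, and the Weibull laws of shape at most one. Every GGC $Y$ satisfies

$$
Ee^{-sY}=\exp\Big(-a_0s-\int_0^\infty\Big(\frac1\lambda-\frac1{\lambda+s}\Big)U(\lambda)\,d\lambda\Big)\tag{1}
$$

with $a_0\ge0$ and a nondecreasing function $U\ge0$. See Bondesson (1992) for these facts.

We also use Steutel's theorem (Sato, 1999, Theorem 51.12). If $a_0=0$ and $U$ is replaced in (1) by a measurable $[0,1]$-valued function for which the integral converges, the resulting law is a mixture of exponential laws and the point mass at zero.

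**Lemma 2.** *Let $T$ be a nonconstant sum of a possibly degenerate normal variable and an independent GGC.*

*(i) $T$ has a unimodal density $\rho$.*

*(ii) If $\rho\in C^1(\mathbb R)$ and $P(T\le s)>0$, then $\rho'(s)$ has the sign of $M(T)-s$.*

**Proof.** The law of $T$ is self-decomposable. It is therefore absolutely continuous (Sato, 1999, Theorem 27.13) and unimodal (Yamazato, 1978).

For (ii), split $U$ into its integer and fractional parts, as in Kwaśnicki (2020). This gives $T=T_1+T_2$ with independent terms. Here $T_1$ is a normal variable plus a finite or infinite sum of exponential variables, and $T_2$ is a mixture as in Steutel's theorem.

Since $\rho$ is continuous, $T_1$ is not constant. Thus $T_1$ has a log-concave density $h$ whose support has interior $(a_1,\infty)$, where $a_1\ge-\infty$. If the normal part is degenerate, we may assume $P(T_2>0)>0$. Indeed, otherwise $T_1$ contains at least two exponential terms, and we move one of them into $T_2$.

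An exponential variable is the product of a uniform variable on $(0,1)$ and an independent gamma variable of shape 2. Hence $T_2$ is uniform on $(0,L)$ for a random $L\ge0$. The law of $L$ has a positive density on $(0,\infty)$ unless $T_2=0$. For almost every $s>a_1$,

$$
\frac{\rho'(s)}{h(s)}=E\,\frac{1-h(s-L)/h(s)}{L},\tag{2}
$$

where the quotient means $h'(s)/h(s)$ when $L=0$. Differentiation under the expectation is valid because $h$ is bounded and locally Lipschitz on $(a_1,\infty)$.

By log-concavity, the integrand in (2) is nonincreasing in $s$. So the continuous function $\rho'/h$ is nonincreasing, and it vanishes at $M(T)$. It remains to exclude vanishing on an interval $[s_1,s_2]$. With a nondegenerate normal part, this follows from analyticity of $\rho$. Otherwise $a_1$ is finite, and the integrand decreases strictly between $s_1$ and $s_2$ when $s_1-a_1<L<s_2-a_1$. That event has positive probability. □

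### 2.3. Gamma variables conditioned on their sum

Let $X_1,\dots,X_d$ be independent gamma variables with unit scale and shapes $\theta_j>0$. Fix $y\in(0,\infty)^d$ and put

$$
Z_j=y_jX_j,\qquad \lambda_j=1/y_j,\qquad T=\sum_jZ_j,\qquad \Theta=\sum_j\theta_j .
$$

Recall that $X=\Gamma D$, where $\Gamma$ is gamma with shape $\Theta$ and $D$ is an independent Dirichlet vector with parameter $\theta$. Given $T=s>0$, the vector $Z/s$ has the law of $D$ reweighted by $e^{-s\lambda^TD}$. The density of $T$ is

$$
\rho(s)=\mathrm{const}\cdot s^{\Theta-1}Ee^{-s\lambda^TD}.\tag{3}
$$

All conditional moments are therefore smooth in $s>0$. Define

$$
m_j(s)=E[Z_j\mid T=s],\qquad w_j=(\rho m_j)'.
$$

For smooth $\varphi$ with bounded support in the orthant, integration by parts gives

$$
E[Z_j\,\partial_j\varphi(Z)]=E[(\lambda_jZ_j-\theta_j)\varphi(Z)].\tag{4}
$$

Taking $\varphi$ to be a function of $T$, and using $\sum_jm_j=s$, we obtain

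$$
w_j=\rho\,(\theta_j-\lambda_jm_j),\qquad \sum_jm_j'=1,\qquad \sum_jw_j=\rho+s\rho'.\tag{5}
$$

In particular, $w_j(s)>0$ means exactly that $E[X_j\mid T=s]<EX_j$.

The next lemma is related to the monotonicity theorem of Efron (1965). Its proof is a first-zero argument of the kind used by Yamazato (1978).

**Lemma 3.** *(i) On $(0,M(T))$, the functions $\rho'$, $m_j'$ and $w_j$ are positive. On $(M(T),\infty)$, $\rho'\le0$.*

*(ii) If $w_j(r)>0$, then $w_j>0$ on $(0,r]$.*

**Proof.** Put $\ell=\rho'/\rho$. By (5),

$$
m_j'=\theta_j-(\lambda_j+\ell)m_j,\qquad s\ell=\Theta-1-\sum_j\lambda_jm_j .
$$

If $\Theta\le1$, then $\ell<0$ and $M(T)=0$, so (i) holds.

Let $\Theta>1$. As $s\downarrow0$, we have $m_j'\to\theta_j/\Theta$ and $s\ell\to\Theta-1$. Let $s_1$ be the first zero of any of $\ell,m_1',\dots,m_d'$. It exists because $\rho$ is integrable. Differentiation and summation give

$$
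m_j''=-\ell'm_j-(\lambda_j+\ell)m_j',\qquad s\ell'=-\sum_j(\lambda_j+\ell)m_j'.
$$

Hence $\ell'<0$ on $(0,s_1]$. If $m_j'(s_1)=0$, then $m_j''(s_1)>0$, which is impossible at a first zero. So $\ell(s_1)=0$, and $s_1$ is a strict local maximum of $\rho$. By unimodality, $s_1=M(T)$. Since $w_j=\rho m_j'+\rho'm_j$, (i) follows.

The function $\rho m_j$ is a positive multiple of the density obtained by replacing $\theta_j$ with $\theta_j+1$. Applying (i) to that density proves (ii). □

## 3. Problem formulation and model description

Let $\xi\in\mathbb R^n$ be the return vector and $r\in\mathbb R$ the target. Write $\Pi(x)=P(\xi^Tx\ge r)$. We study

$$
\text{minimize } f(x)=1-\Pi(x)\quad\text{subject to}\quad x\in\mathcal S=\{x:Ax=b,\ u\le x\le v\}.\tag{6}
$$

Throughout, $\mathcal S$ is nonempty, $u\ge0$ and $0\notin\mathcal S$. The usual simplex is an example. Put $\mathcal K=[0,\infty)^n\setminus\{0\}$.

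**Assumption 1.** The returns have the form

$$
\xi=a+N+BY.
$$

Here $a\in\mathbb R^n$, $N$ is a centered normal vector with arbitrary (possibly zero) covariance, and $B$ has nonnegative entries. The coordinates of $Y$ are GGCs, independent of one another and of $N$. For each $x\in\mathcal K$, the variable $\xi^Tx$ is not constant.

Let $\rho_x$, $M(x)$ and $q_\beta(x)$ denote the density, smallest mode and quantile of $\xi^Tx$. Value-at-Risk at confidence $1-\beta$ is $-q_\beta(x)$.

The following assumption is used only where it is stated.

**Assumption 2.** The characteristic function $\phi$ of $\xi$ is $C^1$, and $|\phi(z)|+\|\nabla\phi(z)\|_2\le C(1+\|z\|_2)^{-3}$.

**Remark 1.** Assumption 2 holds if $N$ has positive definite covariance and $Y$ has finite mean. It also holds for independent lognormal assets, whose joint density is a Schwartz function.

For (6), the network of Liu et al. (2012) is

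$$
\epsilon\frac{dx}{dt}\in\nabla\Pi(x)-\partial\mathcal E(x),\qquad
\mathcal E(x)=\sigma\|Ax-b\|_1+\mu\sum_i\operatorname{dist}(x_i,[u_i,v_i]),\tag{7}
$$

where $\epsilon,\sigma,\mu>0$ and $\partial$ is the convex subdifferential.

We also consider a network with one more neuron. Let $Z_0$ be a standard normal variable independent of $\xi$, and set

$$
\widetilde\Pi(x,\tau)=P(\xi^Tx+\sqrt\tau\,Z_0\ge r),\qquad\tau\ge0 .
$$

For a bound $\bar\tau>0$, the augmented network is

$$
\epsilon\frac{dx}{dt}\in\nabla_x\widetilde\Pi-\partial\mathcal E(x),\qquad
\epsilon\frac{d\tau}{dt}\in\frac{\partial\widetilde\Pi}{\partial\tau}-\mu\,\partial\operatorname{dist}(\tau,[0,\bar\tau]).\tag{8}
$$

Under Assumption 2, Fourier inversion gives, for $x\ne0$,

$$
\widetilde\Pi(x,\tau)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-isr}\phi(sx)\big)e^{-\tau s^2/2}\,\frac{ds}s .
$$

Consequently $\widetilde\Pi$ is $C^1$, and $\xi^Tx+\sqrt\tau Z_0$ has a $C^1$ density $\rho_{x,\tau}$. Moreover,

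$$
\frac{\partial\widetilde\Pi}{\partial\tau}(x,\tau)=-\frac12\rho_{x,\tau}'(r),\qquad x^T\nabla\Pi(x)=r\rho_x(r).\tag{9}
$$

To define (8) near $\tau=0$, we use the $C^1$ extension $\widetilde\Pi(x,-\tau)=2\widetilde\Pi(x,0)-\widetilde\Pi(x,\tau)$.

**Remark 2.** The network (8) is deterministic. By (9), its extra neuron raises the artificial variance $\tau$ when the target lies above the mode and lowers it when the target lies below.

## 4. Theoretical analysis

Sections 4.1 and 4.2 use the notation of Section 2.3.

### 4.1. Growth of the weighted conditional covariance

Define the symmetric matrices

$$
V(s)=\rho(s)\operatorname{Cov}(Z\mid T=s),\qquad Q(s)=V'(s).
$$

Both annihilate $\mathbf 1=(1,\dots,1)^T$.

**Theorem 1.** *Let $r>0$, and suppose that $E[X_j\mid T=r]<\theta_j$ for every $j$. Then $h^TQ(r)h>0$ for every $h$ that is not a multiple of $\mathbf 1$.*

**Proof.** Let $\Lambda=\operatorname{diag}(\lambda)$ and $R(s)=\rho(s)E[ZZ^T\mid T=s]$. Apply (4) to $\varphi(Z)=Z_k\psi(T)$, where $\psi$ is a test function on $(0,\infty)$. This gives

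$$
R'=\rho\operatorname{diag}(m)-\Lambda R+\rho\,\theta m^T .
$$

By (5), $(\rho mm^T)'=\rho(\theta-\Lambda m)m^T+\rho\,m(m')^T$. Since $V=R-\rho mm^T$, subtraction yields

$$
Q=\rho\operatorname{diag}(m)-\Lambda V-\rho\,m(m')^T .
$$

Differentiating once more,

$$
Q'=\operatorname{diag}(w)-\Lambda Q-w(m')^T-\rho\,m(m'')^T.\tag{10}
$$

By the Dirichlet representation and (3), $V(s)=s^{\Theta+1}V_0(s)$ with $V_0$ analytic near zero. The matrix $V_0(0)$ is a positive multiple of $\operatorname{Cov}(D)$. Thus $Q(s)$ is positive definite on $\mathbf 1^\perp$ for small $s>0$.

Suppose that this first fails at $s_1\le r$. Then $Q(s_1)$ is positive semidefinite, and $Q(s_1)h=0$ for some $h$ that is not a multiple of $\mathbf 1$. Since $m(s_1)^T\mathbf 1=s_1>0$, we may add a multiple of $\mathbf 1$ to $h$ so that $m(s_1)^Th=0$. The function $h^TQ(s)h$ is positive for $s<s_1$ and vanishes at $s_1$. Hence

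$$
h^TQ'(s_1)h\le0.\tag{11}
$$

Evaluate everything below at $s_1$. The second and fourth terms of (10) contribute nothing to $h^TQ'h$. Also $w^Th=\rho\,(m')^Th$, because $w=\rho m'+\rho'm$. Therefore

$$
h^TQ'h=\sum_jw_jh_j^2-\frac1\rho\Big(\sum_jw_jh_j\Big)^2.\tag{12}
$$

By the hypothesis, (5) and Lemma 3(ii), all $w_j$ are positive.

If $\rho'\le0$, then $\sum_jw_j\le\rho$ by (5). The Cauchy–Schwarz inequality, which is strict because $h$ is not constant, shows that (12) is positive.

If $\rho'>0$, then all $m_j'$ are positive by Lemma 3(i), and they sum to one. In this case (12) equals

$$
\rho\Big[\sum_jm_j'h_j^2-\Big(\sum_jm_j'h_j\Big)^2\Big]+\rho'\sum_jm_jh_j^2>0.
$$

Both cases contradict (11). □

### 4.2. A global inequality for gamma variables

The link between second derivatives of Value-at-Risk and conditional covariances is due to Gouriéroux, Laurent, and Scaillet (2000). Critical point arguments for halfspaces through a fixed point appear in Patáková, Tancer, and Wagner (2022). We combine both ideas with Theorem 1.

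**Theorem 2.** *Let $0<c_j<\theta_j$ for all $j$, and put $G(y)=P(y^TX\le y^Tc)$. Up to scaling, there is exactly one $y^*\in(0,\infty)^d$ with*

$$
E[X\mid (y^*)^TX=(y^*)^Tc]=c.
$$

*This vector minimizes $G$ over $[0,\infty)^d\setminus\{0\}$.*

**Proof.** The case $d=1$ is immediate, so let $d\ge2$. The function $H(t)=P(t\Gamma\le1)$ is $C^\infty$ on $\mathbb R$, because $P(\Gamma>1/t)$ vanishes with all its derivatives as $t\downarrow0$. For $y\in\mathbb R^d$ and $s>0$,

$$
P(y^TX\le s)=E\,H(y^TD/s).
$$

This probability is therefore smooth in $(y,s)$. In particular, $G$ is smooth near the compact connected set $K=\{y\ge0:\|y\|_2=1\}$.

Fix $y\in K$ and a direction $e$. Put $T=y^TX$, $r=y^Tc$ and $W=e^T(X-c)$, and let $\rho$ be the density of $T$. Differentiating $E\psi(T+\delta W)$ at $\delta=0$ for test functions $\psi$, and integrating by parts, gives

$$
e^T\nabla G(y)=-\rho(r)E[W\mid T=r],\qquad
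e^T\nabla^2G(y)e=\frac{d}{ds}\Big(\rho(s)E[W^2\mid T=s]\Big)\Big|_{s=r}.\tag{13}
$$

If $y_j=0$, then $X_j$ is independent of $T$, so

$$
\partial_jG(y)=-\rho(r)(\theta_j-c_j)<0.\tag{14}
$$

Thus the critical points of $G$ in $K$ have positive coordinates. By (13), they are exactly the points with $E[X\mid T=r]=c$.

At such a point put $h_j=e_j/y_j$. Then

$$
\rho(s)E[W^2\mid T=s]=h^TV(s)h+\rho(s)\big(h^T(m(s)-m(r))\big)^2,
$$

and so $e^T\nabla^2G(y)e=h^TQ(r)h$. By Theorem 1, this is positive unless $e$ is parallel to $y$. Every critical point is therefore a nondegenerate local minimum on the unit sphere. By compactness there are finitely many.

Consider the flow $\dot y=-\nabla G(y)$. It preserves the norm because $G$ is homogeneous of degree zero, and it leaves $K$ invariant by (14). Every trajectory converges to one of the critical points. Each of these is asymptotically stable, so their basins are disjoint relatively open sets covering $K$. Since $K$ is connected, there is exactly one critical point. As $G$ is nonincreasing along trajectories, this point is the global minimum. □

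**Corollary 1.** *Let $y\in(0,\infty)^d$, $T=y^TX$ and $r=q_\beta(T)<M(T)$. Then $c=E[X\mid T=r]$ satisfies*

$$
c_j<\theta_j\ \text{ for all } j,\qquad y^Tc=q_\beta(y^TX),\qquad q_\beta(z^TX)\le z^Tc\ \text{ for all }z\ge0 .
$$

**Proof.** The first claim follows from Lemma 3(i) and (5), and the second is immediate. Theorem 2 then gives $P(z^TX\le z^Tc)\ge P(T\le r)=\beta$ for nonzero $z\ge0$. The case $z=0$ is trivial. □

### 4.3. Superadditivity below the mode

**Theorem 3.** *Suppose that Assumption 1 holds. Let $x=x^1+\dots+x^k$ with $x^i\in\mathcal K$. If $q_\beta(x)<M(x)$, then*

$$
q_\beta(x)\ge\sum_{i=1}^kq_\beta(x^i).
$$

**Proof.** Choose $Y^{(l)}\to Y$ in distribution, where the coordinates of $Y^{(l)}$ are independent finite sums of independent gamma variables. Let $X_0$ be a further independent gamma variable of shape $l$ and unit scale. Then $Z^{(l)}=(X_0-l)/\sqrt l$ tends in distribution to a standard normal variable.

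Let $\varsigma(x)$ be the standard deviation of $N^Tx$, and define

$$
T_l=a^Tx+x^TBY^{(l)}+\big(\varsigma(x)+k/l\big)Z^{(l)},
$$

$$
T_l^i=a^Tx^i+(x^i)^TBY^{(l)}+\big(\varsigma(x^i)+1/l\big)Z^{(l)}.
$$

These converge in distribution to $\xi^Tx$ and $\xi^Tx^i$. By Lemmas 1 and 2(i), $q_\beta(T_l)<M(T_l)$ for large $l$.

Up to additive constants, $T_l$ and the $T_l^i$ are nonnegative combinations of the same gamma variables. A variable with weight zero in $T_l$ has weight zero in every $T_l^i$ and can be discarded.

Apply Corollary 1 to $T_l$. Let $\bar Y$ and $\bar Z$ be obtained from $Y^{(l)}$ and $Z^{(l)}$ by replacing each gamma variable with its coordinate of $c$. Then $\bar Z<0$, and

$$
\begin{aligned}
\sum_iq_\beta(T_l^i)
&\le a^Tx+x^TB\bar Y+\Big(\sum_i\varsigma(x^i)+k/l\Big)\bar Z\\
&\le a^Tx+x^TB\bar Y+\big(\varsigma(x)+k/l\big)\bar Z=q_\beta(T_l).
\end{aligned}
$$

The second inequality uses $\varsigma(x)\le\sum_i\varsigma(x^i)$. Let $l\to\infty$ and apply Lemma 1. □

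### 4.4. Optimality analysis

The following is the main result.

**Theorem 4.** *Suppose that Assumption 1 holds. Let $C\subset\mathcal K$ be convex and $x\in C$.*

*(i) If $r<M(x)$, then $f=1-\Pi$ is pseudoconvex at $x$ relative to $\mathcal K$. In particular, if $x$ is stationary or locally optimal on $C$, it is globally optimal on $C$.*

*(ii) If Assumption 2 also holds, then a stationary point $x$ with $r\le M(x)$ is globally optimal on $C$.*

**Proof.** (i) Let $y\in\mathcal K$ satisfy $f(y)<f(x)$, and put $\beta=f(x)$. Then $0<\beta<1$, $q_\beta(x)=r$ and $\eta:=q_\beta(y)-r>0$.

Set $x_\delta=(1-\delta)x+\delta y$. By Lemma 1, $q_\beta(x_\delta)<M(x_\delta)$ for small $\delta>0$. Theorem 3 and homogeneity give

$$
q_\beta(x_\delta)\ge r+\delta\eta .
$$

The density $\rho_{x_\delta}$ is nondecreasing up to $M(x_\delta)$. On $[r,q_\beta(x_\delta)]$ it is therefore at least $P(r-1<\xi^Tx_\delta\le r)$. This probability tends to $P(r-1<\xi^Tx\le r)$, which is positive because $\beta>0$ and $r<M(x)$. Hence, for some $c>0$ and all small $\delta$,

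$$
f(x_\delta)=\beta-\int_r^{q_\beta(x_\delta)}\rho_{x_\delta}(s)\,ds\le f(x)-c\delta .
$$

(ii) We may assume $\beta=f(x)>0$, so that $\rho_x(r)>0$. Put $g=\nabla\Pi(x)/\rho_x(r)$. By the implicit function theorem, $g=\nabla q_\beta(x)$.

If $r<M(x)$, Lemma 1 and Theorem 3 give $q_\beta(x+\delta y)\ge q_\beta(x)+\delta q_\beta(y)$ for $y\in\mathcal K$ and small $\delta$. Thus $q_\beta(y)\le g^Ty$, that is,

$$
P(\xi^Ty\le g^Ty)\ge P(\xi^Tx\le r).\tag{15}
$$

The vector $g$ depends continuously on the target. Letting the target increase to $M(x)$ shows that (15) also holds when $r=M(x)$.

If $x$ is stationary, then (9) gives $g^Ty\le g^Tx=r$ for $y\in C$. By (15), $f(y)\ge f(x)$. □

**Remark 3.** For normal returns, $M(x)=a^Tx$. The condition in Theorem 4(i) then becomes the condition $r<a^Tx$ in Section 6.2 of Liu et al. (2012).

### 4.5. Convergence analysis

We first record a standard exact penalty argument, in a form that covers both networks.

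**Lemma 4.** *Let $F$ be $C^1$ near a nonempty polytope $\mathcal P$ given by equalities and bounds, and let $\mathcal E$ be the corresponding penalty as in (7). For sufficiently large $\sigma$ and $\mu$, every solution of $\epsilon\dot z\in\nabla F(z)-\partial\mathcal E(z)$ starting in $\mathcal P$ stays in $\mathcal P$. Along it, $F$ is nondecreasing, and every cluster point is stationary for $-F$ on $\mathcal P$.*

**Proof.** Let $l_F$ bound $\|\nabla F\|_2$ near $\mathcal P$. By the error bound of Hoffman (1952), large gains give $\mathcal E\ge l_F\operatorname{dist}(\cdot,\mathcal P)$. Since $\mathcal E$ is convex and vanishes on $\mathcal P$,

$$
\frac\epsilon2\frac d{dt}\operatorname{dist}(z,\mathcal P)^2\le l_F\operatorname{dist}(z,\mathcal P)-\mathcal E(z)\le0 .
$$

Hence $\mathcal P$ is invariant.

For almost every $t$, the vector $\nabla F(z)-\epsilon\dot z$ lies in the normal cone of $\mathcal P$ at $z$. It is orthogonal to $\dot z$, since the solution is in $\mathcal P$ both before and after $t$. Thus $dF/dt=\epsilon\|\dot z\|_2^2$, and

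$$
0\le\Delta(z):=\max_{z'\in\mathcal P}\nabla F(z)^T(z'-z)\le\epsilon\|\dot z\|_2\operatorname{diam}\mathcal P .
$$

So $\Delta(z(t))$ is square integrable. It is also uniformly continuous, and therefore tends to zero. □

As $\tau\to\infty$, $\widetilde\Pi(x,\tau)\to1/2$ uniformly on $\mathcal S$. Whenever $\Pi(x_0)>1/2$, we can therefore choose $\bar\tau$ so that

$$
\max_{x\in\mathcal S}\widetilde\Pi(x,\bar\tau)<\Pi(x_0).\tag{16}
$$

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. Let $x_0\in\mathcal S$ satisfy $\Pi(x_0)>1/2$, let (16) hold, and let the gains be sufficiently large. Every solution of (8) starting at $(x_0,0)$ has the following properties.*

*(i) It approaches the set of global maximizers of $\widetilde\Pi$ on $\mathcal S\times[0,\infty)$.*

*(ii) If (6) has a stationary point $x^*$ with $r<M(x^*)$, then $\tau(t)\to0$ and $x(t)$ approaches the optimal set of (6).*

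**Proof.** We first show that every stationary point $(x,\tau)$ of $-\widetilde\Pi$ on $\mathcal S\times[0,\infty)$ is a global maximizer of $\widetilde\Pi$. We may assume $\widetilde\Pi(x,\tau)<1$. By (9), stationarity in $\tau$ gives $\rho_{x,\tau}'(r)\ge0$ and $\tau\rho_{x,\tau}'(r)=0$. By Lemma 2(ii), $r$ is at most the mode of $\rho_{x,\tau}$.

The enlarged return vector $(\xi,Z_0)$ satisfies both assumptions. For this vector, $(x,\sqrt\tau)$ is a stationary portfolio in $\mathcal S\times[0,\infty)$, since the derivative in the last weight is $-\sqrt\tau\rho_{x,\tau}'(r)=0$. Theorem 4(ii) proves the claim.

By Lemma 4 and (16), every cluster point of the solution is stationary and has $\tau<\bar\tau$. This proves (i).

For (ii), it suffices to show that every global maximizer $(x,\tau)$ has $\tau=0$. By (9), $(x^*,0)$ is stationary, so the maximum value is $\Pi(x^*)$. If this value is one, the conclusion is clear.

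Otherwise put $\beta=1-\Pi(x^*)$, and suppose that $(x,\tau)$ is a maximizer with $\tau>0$. In the enlarged market, both $(x^*,0)$ and $(x,\sqrt\tau)$ have $\beta$-quantile $r$. With $x_\delta=(1-\delta)x^*+\delta x$, Lemma 1 and Theorem 3 give

$$
\widetilde\Pi(x_\delta,\delta^2\tau)\ge1-\beta
$$

for small $\delta>0$. By Lemma 2(ii) and (9), $\partial\widetilde\Pi/\partial\tau<0$ near $(x^*,0)$. Hence $\Pi(x_\delta)>1-\beta$, a contradiction. □

## 5. Illustrative examples

**Example 1 (the mode is the exact threshold).** Let Assumptions 1 and 2 hold, and let $x$ be stationary on the simplex with $r>M(x)$. Add an independent asset with law $N(r,1)$. The enlarged market satisfies both assumptions.

At $(x,0)$, the derivative of $\Pi$ in the new weight is $r\rho_x(r)$. By (9), this portfolio is still stationary. But $\rho_x'(r)<0$ by Lemma 2(ii), so

$$
\Pi\big((1-\delta)x,\delta\big)=\widetilde\Pi\big(x,\delta^2/(1-\delta)^2\big)>\Pi(x)
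$$

for small $\delta>0$.

Together with Theorem 4(ii), this gives an equivalence. A stationary portfolio on the simplex is optimal in every enlargement of the market that preserves the two assumptions and its stationarity if and only if $r\le M(x)$.

**Example 2 (a spurious optimum above the mode).** Take two independent unit exponential assets and $r=1.1$. At $x=(1,0)$, the derivative of $\Pi$ in the direction $(-1,1)$ is $(1-r)e^{-r}<0$. This vertex is therefore a strict local maximizer on the simplex. It is not global, since

$$
\Pi(1,0)=e^{-1.1}\approx0.333,\qquad \Pi(\tfrac12,\tfrac12)=3.2\,e^{-2.2}\approx0.355 .
$$

**Example 3 (negative loadings).** Let $\xi_1\sim N(1,1)$ and $\xi_2=\theta-X$, where $X$ is an independent gamma variable of shape $\theta$. Take $r=0$. The portfolio $(1,0)$ has mode $1>r$, and the gradient of $\Pi$ vanishes there. Its success probability is about $0.841$, whereas

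$$
\Pi(0,1)=P(X\le\theta)\ge\frac{e^{-\theta}\theta^\theta}{\Gamma(1+\theta)}\longrightarrow1\qquad(\theta\downarrow0).
$$

Thus Theorem 4 fails if negative exposure to the GGC factors is allowed.

## 6. Explicit confidence levels for portfolio optimization

### 6.1. Portfolio optimization

When portfolios are recomputed as market parameters change, it is useful to know in advance that the mode condition holds. The basic example is a buy-and-hold portfolio of independent geometric Brownian motions. Its gross returns are lognormal, and the standard deviation $\omega$ of a log-return is the volatility times the square root of the holding period.

For a variable $T$ with an absolutely continuous density $\rho$, put

$$
I(T)=\int\frac{(\rho')^2}{\rho},\qquad J(T)=I(T)\operatorname{Var}T .
$$

The quantity $J$ is invariant under shifts and scalings, and it equals one for normal variables. For a lognormal variable, direct integration gives

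$$
J=(e^{\omega^2}-1)\,e^{3\omega^2}\,(1+\omega^{-2}),\tag{17}
$$

which is increasing in $\omega$.

### 6.2. Theoretical results

**Theorem 6.** *Suppose that Assumption 1 holds and that $J(Y_k)\le\bar J$ for all $k$, where $1\le\bar J<\infty$. Let $0<\beta\le1/2$ satisfy*

$$
\beta(1-\beta)<\frac1{12\bar J}.
$$

*Then $q_\beta$ is concave on $\mathcal K$, and $f$ is pseudoconvex relative to $\mathcal K$ at every $x\in\mathcal K$ with $\Pi(x)\ge1-\beta$.*

*If Assumption 2 also holds and the gains are sufficiently large, every solution of (7) starting at $x_0\in\mathcal S$ with $\Pi(x_0)\ge1-\beta$ approaches the optimal set of (6).*

**Proof.** Fix $x\in\mathcal K$ and put $T=\xi^Tx$. For independent summands, the inequality of Stam (1959) states that $1/I(\sum_kT_k)\ge\sum_k1/I(T_k)$. Hence $J(T)\le\bar J$.

Let $\rho_*=\max\rho_x$ and $F_*=P(T\le M(x))$. The integral of $|\rho_x'|$ on each side of the mode equals $\rho_*$. Applying the Cauchy–Schwarz inequality on each side gives

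$$
I(T)\ge\frac{\rho_*^2}{F_*}+\frac{\rho_*^2}{1-F_*}.
$$

A density bounded by $\rho_*$ has variance at least $1/(12\rho_*^2)$. Therefore $F_*(1-F_*)\ge1/(12\bar J)$, which forces $F_*>\beta$.

Thus $q_\beta(x)<M(x)$ for every $x\in\mathcal K$. Theorem 3 and homogeneity give concavity. If $\Pi(x)\ge1-\beta$, then $r<M(x)$, and Theorem 4(i) applies. The last claim follows from Lemma 4, since $\Pi$ does not decrease along solutions. □

By (17), Theorem 6 gives the following sufficient conditions for independent lognormal assets. They hold for any number of assets and any expected returns, and they remain valid after adding an independent normal vector with arbitrary covariance.

| Largest $\omega$ | Bound $\bar J$ | Long-only Value-at-Risk is convex at every confidence level at least |
|---|---|---|
| 0.35 | 1.73 | 95% |
| 0.50 | 3.01 | 97.5% |
| 0.70 | 8.37 | 99% |

Unlike the mode threshold, these levels are not claimed to be sharp.

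## 7. Conclusions

For long-only portfolios with normal returns and nonnegatively loaded independent GGC factors, the mode of the portfolio return marks the exact range in which stationarity guarantees global optimality of the probability criterion. This gives global guarantees for one-layer networks in skewed markets, including independent lognormal ones, under the smoothness and initial conditions of Theorems 5 and 6.

The results do not cover correlated lognormal vectors in general, and Example 3 shows that they do not extend to negative exposures. We leave open whether correlated lognormal returns obey the same mode condition, and what the best levels in Theorem 6 are.
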